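# A Short Proof and a Correction for Divide and Conquer Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Xu (2015) cluster a large graph by clustering random subgraphs and fusing the results with a weighted trace-norm program. We give a short proof of their exact recovery theorem for this program, at full strength and for a wider range of weights. Their main guarantee for the whole framework is false as printed. We give a counterexample and derive two corrected forms. The first keeps their algorithm and adds three assumptions, none of which can be dropped. They concern how the subgraph clusters are selected, the sizes of the fused clusters, and a logarithmic factor. The second changes the combining step and keeps their hypotheses, provided the smallest cluster holds at most half of the nodes.

## 1. Introduction

Graph clustering looks for groups of nodes that are joined more densely to each other than to the rest of a graph. Under the stochastic blockmodel, trace-norm programs find these groups exactly (Chen et al., 2014b), even when some observations are more reliable than others (Chen et al., 2014a; Lim et al., 2017). Later work treats clusters of very different sizes (Ailon et al., 2013; Jalali et al., 2015).

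These programs are expensive, which suggests solving them on subgraphs and combining the answers (Yang & Xu, 2015; Mukherjee et al., 2017). We write YX-1, YX-2 and YX-3 for the first three theorems of Yang and Xu. YX-1 is a recovery theorem for graphs in which some nodes have very reliable edges. YX-2 and YX-3 are their main guarantees, for base algorithms that return pure and nearly pure clusters respectively.

Our aim is a short, self-contained proof of these results. We achieve this for YX-1 in full. **YX-2 and YX-3 cannot be proved as printed, because they are false** (Proposition 1). We prove them for the original algorithm under three further assumptions (Theorem 2). We also prove them under the original hypotheses for a modified combining step, when the smallest cluster holds at most half of the nodes (Theorem 3).

The proceedings version contains no proofs, and we have not seen the authors' own. The closest arguments we know are those of Chen & Xu (2016) and Lim et al. (2017), whose certificate we use. The simplification is to compare each entry with the sizes of its own two clusters, and to measure noise by row variances. Reliable and ordinary nodes then need no separate analysis, and one tail estimate controls every random term in the certificate. The monotone coupling is standard (Feige & Kilian, 2001; Chen et al., 2014b). The modified combining step uses two known devices: assigning nodes by counting fresh edges (Condon & Karp, 2001; Lei & Zhu, 2014), and removing recovered clusters before seeking small ones (Ailon et al., 2013).

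**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the spectral, trace and entrywise $\ell_1$ norms. The *density* between two disjoint node sets is the fraction of pairs across them that are edges. An empty minimum is $\infty$, and $1/\infty=0$.

## 2. Divide and Conquer for Graph Clustering

### 2.1. Generalized Stochastic Blockmodel

There are $n$ nodes and disjoint clusters $V_1,\dots,V_r$ of sizes $K_i$, with $K=\min_iK_i$. The remaining nodes are outliers. Edges are independent, with probability at least $p$ inside a cluster and at most $q<p$ elsewhere. The adjacency matrix $A$ may have any $0/1$ diagonal. The target is $Y^*=\sum_i\mathbf 1_{V_i}\mathbf 1_{V_i}^\top$. Put
$$\Delta=p-q,\qquad \sigma=\sqrt{p(1-q)},\qquad\text{so that }\Delta\le\sigma^2\le1 .$$

Some nodes may be marked as *high confidence*. Every pair containing such a node has $\Pr(A_{ij}\ne Y^*_{ij})\le\xi$, and this replaces the condition involving $p$ and $q$. The other nodes are *ordinary*. The program is
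$$\min_{0\le Y\le1}\ \|Y\|_*+\sum_{i,j}w_{ij}\,|A_{ij}-Y_{ij}|.\tag{1}$$
Here $w_{ij}=c_{\mathcal C}$ if $i$ or $j$ has high confidence. Otherwise $w_{ij}$ is $c_{\mathcal A}=\theta\sqrt{(1-t)/t}$ on edges and $c_{\mathcal A^c}=\theta\sqrt{t/(1-t)}$ on non-edges, for parameters $\theta$ and $t$.

### 2.2. Intuition

On the box $0\le Y\le1$, the penalty in (1) is linear, and its mean pulls every entry toward $Y^*$. The trace norm absorbs the part of the noise that sums to zero on each cluster. What remains consists of averages over clusters, and an average over $k$ nodes has size at most $1/k$. So a pull of order $1/k$ suffices. A high confidence node can carry a large weight while adding little variance, which is why it may belong to a small cluster.

### 2.3. Algorithms

**Algorithm 1** (Yang & Xu, 2015). The inputs are a base algorithm $\mathfrak A$ and parameters $m,l,t,T$.

1. Partition the nodes uniformly at random into $m$ subgraphs.
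2. Run $\mathfrak A$ on each subgraph. Call the output clusters of size at least $T$ *cores*.
3. Split each core at random into $l$ *super nodes*. Every node outside the cores is a *singleton*.
4. Form the *fused graph* on the super nodes and singletons, linking two of them if their density is at least $t$.
5. Solve (1) on the fused graph, with the super nodes as high confidence nodes, and merge accordingly.

**Algorithm 1′.** Keep Steps 1 and 2, and continue as follows.

3. *Match.* Link two cores if they lie in different subgraphs and their density is at least $t$. Solve (1) on this graph, with all nodes of high confidence. Merge the cores in each resulting cluster into a set $D_i$.
4. *Attach.* Assign each original node $v$, lying in subgraph $g$, to class $i$ if the density between $\{v\}$ and $D_i\setminus g$ is at least $t$.
5. *Finish.* Solve (1) on the unassigned nodes, all treated as ordinary.

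## 3. Theoretical Analysis

### 3.1. Graph Clustering with High Confidence Nodes

**Theorem 1.** *Consider the model on $N\le n$ nodes, with $\xi\le1/4$ and at most $\nu$ ordinary nodes. Suppose every cluster has at least $\kappa$ nodes, and every cluster containing an ordinary node has at least $S$ nodes. Let $q+\Delta/4\le t\le p-\Delta/4$ and*
$$\frac{16\sigma}{S\Delta}\le\theta\le\frac1{64\sqrt{\max\{\nu,S\}\log n}},\tag{2}$$
$$\frac8\kappa\le c_{\mathcal C}\le\min\Big\{\frac1{128\log n},\ \frac1{32\sqrt{N\xi\log n}}\Big\}.\tag{3}$$
*Then $Y^*$ is the unique optimum of (1) with probability at least $1-4n^{-10}$. Condition (2) is needed only if there are ordinary nodes, and (3) only if there are high confidence nodes.*

**Corollary 1 (YX-1).** *Let $V_i$ contain $s_i$ high confidence nodes, $s$ in total, with $\xi\le\min\{1/5,\,c_\tau K/n\}$. Let $K^*$ be the smallest size of a cluster containing an ordinary node, and put $D=\max\{n-s,K^*\}$. There are constants $c_0,c_1,c_K$, depending only on $c_\tau$, such that the conclusion of Theorem 1 holds for the same range of $t$ whenever*
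$$\theta=\frac{c_0}{\sqrt{D\log n}},\quad c_{\mathcal C}=\frac{c_0}{\sqrt{K\log n}},\quad K\ge c_K\log n,\quad\frac\Delta\sigma\ge c_1\frac{\sqrt{D\log n}}{K^*}.$$
*If there are no outliers, $D$ may be replaced by $D'=\max\{K^*,\max_i\sum_{j\ne i}(K_j-s_j)\}$.*

**Remark.** Yang and Xu print the last summand as $K_i-s_i$. Our proof covers both readings.

### 3.2. Performance Guarantees

Fix a nonempty $\mathcal I\subseteq\{1,\dots,r\}$, numbers $\lambda_i>0$ and $\epsilon_i\ge0$ for $i\in\mathcal I$, and $0<\rho<1$. Write $K_i^g=|V_i\cap g|$. We say that $\mathfrak A$ *succeeds* on a subgraph $g$ if both of the following hold.

- For each $i\in\mathcal I$, it outputs a cluster $C_i^g$ with at least $\lambda_iK_i^g$ nodes of $V_i$ and at most $\epsilon_iK_i^g$ other nodes.
- Its other clusters have at most $\rho\min_{i\in\mathcal I}\lambda_iK_i^g$ nodes each.

This is the *pseudo-workable* guarantee of Yang and Xu, and $\epsilon=0$ is their *workable* guarantee.

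Let $\delta$ be the probability that $\mathfrak A$ fails on some subgraph. We read their hypothesis $(p,q)\in\mathfrak C(n/m,K_1/m,\dots)$ as a failure probability of at most $n^{-2}$ per subgraph. Our success probability $1-\delta-n^{-2}$ is then at least $1-n^{-1}$, which meets theirs. Under a weaker reading, only $\delta$ changes.

With $i$ and $j$ ranging over $\mathcal I$ unless indicated otherwise, put
$$\mu=\min_i\lambda_iK_i,\quad\nu=n-\sum_i\lambda_iK_i,\quad\gamma=\frac{1-\rho}{2(1+\rho)},\quad\eta=\max_i\frac{\epsilon_i}{\lambda_i},\quad\varphi=18l\eta,$$
$$S=\min\Big\{\min_{\lambda_i\ne1}\Big(ml+\big[(1-\lambda_i)K_i-\sum_{j\ne i}\epsilon_jK_j\big]_+\Big),\ \max\Big\{\min_{i\notin\mathcal I}K_i-\sum_j\epsilon_jK_j,\,1\Big\}\Big\}.$$
Up to the value of $c_2$, the hypotheses of YX-3 are the following. Those of YX-2 are the case $\epsilon=0$.

- **(H1)** $c_3\log n\le m\le\frac\gamma2\sqrt{K/\log n}$ and $\rho(1+\gamma)\mu/m<T<(1-\gamma)\mu/m$.
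- **(H2)** $1\le l\le\max\{1,\frac14\sqrt{(1-\gamma)\mu/(m\log n)}\}$, $\ \varphi\le\Delta/4$, and $q+\Delta/4+\varphi<t<(p-\Delta/4)(1-\varphi)$.
- **(H3)** $\Delta^2\mu\ge c_2^2\,ml\log(n/K)$.
- **(H4)** $\Delta/\sigma\ge c_1\sqrt{\max\{\nu,S\}\log n}\,/S$, where the right side is $0$ if $S=\infty$.

YX-2 and YX-3 assert that Algorithm 1 then misclassifies at most $\sum_i\epsilon_iK_i$ nodes with high probability.

Give each super node the label $i$ of its core $C_i^g$, and give each singleton its true label. These labels define the *fused clusters*. In Theorems 2 and 3 we take $c_1=c_3=1024$, $c_2=64$, and $\theta$ equal to the upper bound in (2).

**Theorem 2 (original algorithm).** *Assume (H1), (H2), (H4) and the following.*

- **(A1)** *Whenever $\mathfrak A$ succeeds on all subgraphs, the $C_i^g$ equal sets determined by the partition alone.*
- **(A2)** *In that event, every fused cluster containing a singleton has at least $S$ nodes.*
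- **(A3)** *(H3) holds with $L=\log(e+N\kappa^{-2}\log n)$ in place of $\log(n/K)$. Here $N=\nu+ml|\mathcal I|$, and $\kappa\ge\min\{S,ml\}$ is a fixed lower bound on the fused cluster sizes.*

*Then, with probability at least $1-\delta-n^{-2}$, Algorithm 1 with $c_{\mathcal C}=8/\kappa$ misclassifies at most $\sum_i\epsilon_iK_i$ nodes. In particular, it is exact when $\epsilon=0$.*

**Remark.** We always have $L=O(\log n)$. Assumptions (A1) and (A2) are automatic when $\epsilon=0$ and every $\lambda_i=1$. This is the setting of Corollaries 1 and 2 of Yang and Xu, where (H3) already appears with $\log n$.

**Theorem 3 (original hypotheses).** *Assume (H1)–(H4) and $n\ge2K$. For every workable or pseudo-workable $\mathfrak A$, Algorithm 1′ with $c_{\mathcal C}=8/m$ recovers the true clusters exactly, with probability at least $1-\delta-n^{-2}$.*

**Remark.** The condition $n\ge2K$ holds whenever $r\ge2$. It only keeps $\log(n/K)$ away from zero. Recovery here is exact even when the cores are impure.

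**Proposition 1.** *For any constants $c_1,c_2,c_3$, there are instances with $n\to\infty$ and a workable $\mathfrak A$ that satisfy (H1)–(H4), but on which Algorithm 1 fails with probability tending to one, whatever the weights in (1). Moreover, Theorem 2 becomes false if (A1) or (A2) is dropped, or if (A3) is replaced by (H3).*

## 4. Proofs

We use two published inequalities.

*Bernstein* (Tropp, 2012, Theorem 1.4, applied to both signs). Let $X_k$ be independent, centered, symmetric $d\times d$ matrices with $\|X_k\|_2\le R$ and $\|\sum_k\mathbb EX_k^2\|_2\le v$. Then
$$\Pr\Big(\big\|\sum_kX_k\big\|_2\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

*Hoeffding* (1963). Consider the average of $k$ variables in $[0,1]$, either independent or sampled without replacement. It deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2kx^2}$.

### 4.1. Proof of Theorem 1

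On the box, (1) is equivalent to minimizing
$$F(Y)=\|Y\|_*-\langle B,Y\rangle,\qquad B_{ij}=w_{ij}(2A_{ij}-1).$$
Let $\Sigma_{ij}=2Y^*_{ij}-1$. Let $k_i$ be the size of the cluster of node $i$, with $k_i=\infty$ for an outlier, and put $h_{ij}=4/\min\{k_i,k_j\}$.

**Lemma 1.** *Suppose $B=M+W$, where $\Sigma_{ij}M_{ij}\ge h_{ij}$ for all $i,j$. Suppose also that $W$ is symmetric, $\|W\|_2<1$, and $|\sum_{i\in V}W_{ij}|<1$ for every cluster $V$ and node $j$. Then $Y^*$ is the unique minimizer of $F$ on the box.*

*Proof.* The bounds on $W$ are strict. So we may move a small multiple of $\Sigma$ from $W$ to $M$ and assume that $\Sigma_{ij}M_{ij}>h_{ij}$.

Let $P$ be the orthogonal projection that averages a vector over each cluster and zeroes the outliers. Put $Q=I-P$ and $Z=P+QWQ$. The two summands act on orthogonal subspaces, so $\|Z\|_2\le1$ and $\|Y\|_*\ge\langle Z,Y\rangle$. Equality holds at $Y^*$, since $Y^*\succeq0$ and $PY^*=Y^*$. Hence
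$$F(Y)-F(Y^*)\ge\langle B-Z,\,Y^*-Y\rangle,\qquad B-Z=M-P+PW+WP-PWP .$$
The $(i,j)$ entries of $P$ and $PW$ are at most $1/k_i$ in absolute value. The same holds for $PWP$, which averages along the rows of $PW$. The entry of $WP$ is at most $1/k_j$ in absolute value. So $(B-Z)_{ij}$ is nonzero and has the sign $\Sigma_{ij}$. Every nonzero entry of $Y^*-Y$ also has that sign, so the inner product is positive unless $Y=Y^*$. ∎

Couple $A$ with a graph $A'$ whose pairs of ordinary nodes have edge probability exactly $p$ or $q$, so that $\Sigma_{ij}(A_{ij}-A'_{ij})\ge0$. Leave the other pairs unchanged. Let $B'$ be the matrix built from $A'$, and put $\beta=1/(128\log n)$. We claim that, off the diagonal,
$$\Sigma_{ij}\,\mathbb EB'_{ij}\ge h_{ij},\qquad|B'_{ij}|\le\beta,\qquad\sum_{j\ne i}\operatorname{Var}B'_{ij}\le\beta.\tag{4}$$

*Pairs of ordinary nodes.* Here $B'_{ij}=a(A'_{ij}-t)$ with $a=\theta/\sqrt{t(1-t)}$. Since $p/4\le t\le p$ and $(1-q)/4\le1-t\le1-q$, we have $\theta/\sigma\le a\le4\theta/\sigma$. Using (2) and $\Delta\le\sigma^2$,
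$$\Sigma_{ij}\mathbb EB'_{ij}\ge\frac{a\Delta}4\ge\frac4S\ge h_{ij},\qquad|B'_{ij}|\le a\le\frac{4\theta\sigma}\Delta\le\frac{\theta^2S}4\le\beta .$$
Each variance is at most $a^2\sigma^2\le16\theta^2$, so these pairs contribute at most $16\theta^2\nu\le\beta/2$ to a row. If $S=\infty$, then $a=h_{ij}=0$ and there is nothing to check.

*Other pairs.* By (3), $|B'_{ij}|=c_{\mathcal C}\le\beta$ and $\Sigma_{ij}\mathbb EB'_{ij}\ge c_{\mathcal C}/2\ge4/\kappa\ge h_{ij}$. These pairs contribute at most $4c_{\mathcal C}^2\xi N\le\beta/2$ to a row.

This proves (4). The same estimates give $|B_{ii}|\le\beta$ and $h_{ii}\le\beta$.

Let $W^0$ equal $B'-\mathbb EB'$ off the diagonal and $0$ on it. It is the sum of the independent matrices $W^0_{ij}(e_ie_j^\top+e_je_i^\top)$ over $i<j$. Their expected squares add up to the diagonal matrix of row variances. So Bernstein's inequality applies with $R=2\beta$ and $v=\beta$. It also applies, with $d=1$ and the same $R$ and $v$, to each sum $\sum_{i\in V}W^0_{ij}$. At $x=1/2$ the exponential equals $n^{-12}$. Thus $\|W^0\|_2$ and all these sums are below $1/2$ in absolute value, except with probability $(2N+2N^2)n^{-12}\le4n^{-10}$.

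Obtain $W$ from $W^0$ by setting $W_{ii}=B_{ii}-\Sigma_{ii}h_{ii}$. This changes the norm and each sum by at most $2\beta<1/2$. The matrix $M=B-W$ has diagonal $\Sigma_{ii}h_{ii}$ and equals $\mathbb EB'+(B-B')$ elsewhere. By (4) and the coupling, $\Sigma_{ij}M_{ij}\ge h_{ij}$. Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* Take $c_0=\min\{1/128,\,1/(32\sqrt{c_\tau})\}$, $c_1=16/c_0$ and $c_K=(8/c_0)^2$. Then (2) and (3) hold with $N=n$, $\nu=n-s$, $S=K^*$ and $\kappa=K$. The upper bound in (2) has a factor $2$ to spare, so for the last sentence it suffices to show $D'\ge D/2$. If $r=1$, then $K^*\ge n$. If $r\ge2$, the average over $i$ of the sums in $D'$ is $(1-1/r)(n-s)\ge(n-s)/2$, under either reading. ∎

### 4.2. Proofs of Theorems 2 and 3

*The cores.* By Hoeffding's inequality and (H1), all the $K_i^g$ lie within $(1\pm\gamma)K_i/m$, except with probability $2n^{-7}$. Suppose this holds and $\mathfrak A$ succeeds. Then each $C_i^g$ has more than $T$ nodes, and every other output cluster has fewer than $T$. So the cores are exactly the $C_i^g$. Each has at least $(1-\gamma)\mu/m\ge\mu/(2m)$ nodes, of which at most a fraction $\eta$ lie outside $V_i$.

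Call a set *good for $V_i$* if at most a fraction $\varphi/2$ of it lies outside $V_i$. Call a lone outlier *good* for a label of its own.

**Lemma 2.** *Let $U,U'$ be fixed, disjoint good sets. The test "density $\ge t$" decides whether they have the same label, with error probability at most $\exp(-|U||U'|\Delta^2/32)$.*

*Proof.* At most a fraction $\varphi$ of the pairs contain a misplaced node. By (H2), the expected density is at least $(1-\varphi)p\ge t+\Delta/8$ for equal labels. For different labels it is at most $q+\varphi\le t-\Delta/8$. Apply Hoeffding's inequality. ∎

*Proof of Theorem 2.* Fix a partition that satisfies the size bounds above and on which $\mathfrak A$ can succeed. Build the fused graph from the sets in (A1). It agrees with the actual fused graph whenever $\mathfrak A$ succeeds.

If $l\ge2$, then (H2) gives each core at least $16l^2\log n$ nodes. By Hoeffding's inequality, every super node receives at least a fraction $1/(2l)$ of its core, except with probability $n^{-7}$. For $l=1$ this is trivial. Fix such a splitting. Each super node then has at least $\mu/(4ml)$ nodes and is good, since $2l\eta\le\varphi/2$.

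Different fused pairs use disjoint sets of original pairs, so the fused edges are independent. Pairs of singletons follow the original model, and there are at most $\nu$ singletons. By Lemma 2 and (A3), every other pair errs with probability at most
$$\xi=\exp\Big(-\frac{\Delta^2\mu}{128\,ml}\Big)\le e^{-32L}\le\min\Big\{\frac14,\ \frac{2^{-16}\kappa^2}{N\log n}\Big\}.$$
Since $\Delta\le\sigma$, (H4) gives $S\ge c_1^2\log n$, and hence $\kappa\ge1024\log n$. So $c_{\mathcal C}=8/\kappa$ satisfies (3), while (H4) gives (2).

By (A2), Theorem 1 applies and recovers the fused clusters. Only misplaced members of cores are then misclassified, and there are at most $\sum_i\epsilon_iK_i$ of them. The failure probabilities total at most $\delta+n^{-2}$. ∎

*Proof of Theorem 3.* Condition on the partition, on the edges inside the subgraphs, and on the output of $\mathfrak A$, with the cores as described above. Edges between different subgraphs keep their original independent law.

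*Match.* The graph of cores has $|\mathcal I|$ clusters of size $m$, so it has $N\le mn/K$ nodes. Two cores in the same subgraph have different labels and are correctly left unlinked. By Lemma 2 and (H3), the other pairs err independently, with probability at most
$$\xi=e^{-\Delta^2\mu/(64m)}\le(K/n)^{64}\le2^{-63}K/n .$$
So (3) holds with $\kappa=m$. Theorem 1 gives $D_i=\bigcup_gC_i^g$, except with probability $4n^{-10}$.

*Attach.* Each set $\bigcup_{g'\ne g}C_i^{g'}$ is good and has at least $\mu/4$ nodes. By Lemma 2, (H3) and (H1), its test against a node of $g$ errs with probability at most $e^{-\Delta^2\mu/128}\le2^{-32m}\le n^{-10}$. There are at most $n^2$ tests. So, except with probability $n^{-8}$, class $i$ is exactly $V_i$ for every $i\in\mathcal I$.

*Finish.* The complement of $\bigcup_{i\in\mathcal I}V_i$ is a deterministic set of at most $\nu$ nodes, and its clusters have size at least $S$. Apply Theorem 1 to it, without any conditioning. By (H4), program (1) recovers its clusters except with probability $4n^{-10}$. A union bound completes the proof. ∎

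## 5. Counterexamples

We prove Proposition 1. Take three clusters of sizes $n/2$, $n/3$ and $n/6$, with
$$p,q=\tfrac12\pm d,\quad t=\rho=\tfrac12,\quad\mathcal I=\{1,2\},\quad m=\lceil c_3\log n\rceil,\quad l=1,$$
where $d\ge n^{-1/10}$. Choose any $T$ allowed by (H1).

The algorithm $\mathfrak A$ first clusters its subgraph exactly, which Theorem 1 allows, and identifies the clusters by size. It then outputs the sets $C_1^g,C_2^g$ specified below and leaves all other nodes single. In each example $\mathfrak A$ is workable and $S=n/6$, and (H1), (H2) and (H4) hold for large $n$. All statements below hold with probability tending to one.

Let $Y$ be an optimum of (1), for any weights, that vanishes between different fused clusters. We use two facts.

**(a)** If a node has $f$ edges of weight $w$ to other clusters, then $w\le f^{-1/2}$. Indeed, raising those entries of its row to $1$ saves $wf$ in penalty and adds at most $\sqrt f$ to the trace norm.

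**(b)** If a cluster consists of $m$ super nodes and its block $Y_1$ is nonzero, then $c_{\mathcal C}\ge1/m$. Indeed, erasing the block saves $\|Y_1\|_*\ge\|Y_1\|_1/m$ and costs at most $c_{\mathcal C}\|Y_1\|_1$.

### 5.1. The Logarithm

Let $d=0.4$, $\lambda_1=1$ and $\lambda_2=um/K_2$, where the constant $u\ge8$ is large enough for (H3). Let $C_1^g=V_1\cap g$, and let $C_2^g$ consist of the first $\lceil\lambda_2K_2^g\rceil\le2u$ nodes of $V_2\cap g$. Then (A1) and (A2) hold, and $l=1$ is the only value that (H2) permits.

Each node of $V_3$ is adjacent to all of $C_2^g$ independently, with probability at least $10^{-2u}$. So this super node has $\Omega(n)$ false edges. Fact (a) gives $c_{\mathcal C}=O(n^{-1/2})$, which contradicts (b).

Hence no optimum has the true clusters even as the connected components of its support. This refutes YX-2 and YX-3, and shows that (H3) cannot replace (A3).

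### 5.2. Cores That Depend on the Edges

Let $d=n^{-1/10}$, $\lambda_1=1$, $\lambda_2=1/4$ and $C_1^g=V_1\cap g$. Let $U$ consist of the first $f$ nodes of $V_3\cap g$, where $f\sim\log^3n$ is odd. Let $C_2^g$ consist of the first $\lceil K_2^g/4\rceil$ nodes of $V_2\cap g$ that are adjacent to a majority of $U$, filled up with other nodes if necessary. Nearly half of $V_2\cap g$ qualifies, so no filling occurs. Both (A2) and (A3) hold.

For $f$ fair coins, conditioning on a majority of heads gives each coin a probability $\frac12+\Omega(f^{-1/2})$ of heads. The bias $d$ changes this by $O(fd)=o(f^{-1/2})$. Given the selection, different selected nodes have independent edges to $U$. So the super node $C_2^g$ is linked to every node of $U$. Facts (a) and (b) give $1/m\le c_{\mathcal C}\le f^{-1/2}$, which is impossible. Thus (A1) cannot be dropped.

### 5.3. Cores That Are Larger Than Promised

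Let $d=0.4$ and $\lambda_1=\lambda_2=1/2$. Let $C_2^g$ be the first half of $V_2\cap g$, rounded up. Let $C_1^g$ omit only the last $\lceil n^{1/4}\rceil$ nodes of $V_1\cap g$. Both (A1) and (A3) hold. The first fused cluster has $m$ super nodes and $z=m\lceil n^{1/4}\rceil$ singletons.

Suppose the true cluster matrix is optimal. Erasing the $z\times z$ block of these singletons lowers the trace norm of their cluster from $m+z$ to at most $m+2\sqrt{mz}$, at a cost of at most $c_{\mathcal A}z^2$. Hence $c_{\mathcal A}\ge1/(2z)$. But each of these singletons has $\Omega(n)$ edges to $V_3$, so (a) gives $c_{\mathcal A}=O(n^{-1/2})$, a contradiction. Thus (A2) cannot be dropped. ∎
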